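# APPROXIMATION THRESHOLDS FOR THE CIRCULAR LAYOUT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Circular Layout Problem (CLP), $n$ stations are assigned to $n$ sites on a one-way loop so as to minimize flows times distances. Bozer and Rim separated the cases with equal spacing or conserved flow from the case with neither. We determine how far the first group can be enlarged while keeping a good approximation guarantee.

If all gaps between neighboring sites but one are equal, or flow is conserved at all stations but two, we obtain the ratio $O(\log n\log\log n)$ in polynomial time. Under the Exponential Time Hypothesis (ETH), both numbers are best possible. With two irregular gaps and three unbalanced stations, no polynomial-time heuristic or lower bound is always within a factor $n^{1/(\log\log n)^c}$ of the optimum, for some constant $c$.

A second threshold occurs at logarithmically many unbalanced stations. With $k$ of them and arbitrary spacing, we obtain the ratio $O(kn)$ in $2^{O(k)}$ times polynomial time. If $k/\log n$ is allowed to tend to infinity, however slowly, then ETH excludes even the ratio $2^{n^d}$ in polynomial time, for every fixed $d$.

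&nbsp;

A branch and bound method for a layout problem needs a good layout and a good lower bound, and it needs both quickly. For the general Quadratic Assignment Problem (QAP), neither can be guaranteed unless P = NP (Sahni and Gonzalez 1976). One may hope for more when the sites lie on a conveyor or vehicle loop.

Bozer and Rim (1989) divided such problems into four classes, according to whether the sites are equally spaced and whether flow is conserved. They treated three classes by linear programming. For the fourth, where both conditions fail, they proposed the *net flow bound*.

In this paper we ask by how much the two conditions can fail before the problem changes character, and how far any efficiently computed bound can improve on the net flow bound.

## 1. PROBLEM DESCRIPTION AND APPLICATIONS

Number the sites $1,\dots,n$ clockwise. The *gap* from site $u$ to the next site has length $g_u>0$, and the loop has length $C=\sum_u g_u$. Let $r_{uv}$ be the clockwise distance from site $u$ to site $v$, and let $f_{ij}\ge0$ be the flow from station $i$ to station $j$. The data are integers written in binary. A *layout* $\sigma$ puts station $i$ at site $\sigma(i)$ and costs

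$$Z(\sigma)=\sum_{i,j}f_{ij}\,r_{\sigma(i)\sigma(j)}.$$

We write $\sigma^*$ for an optimal layout and $Z^*$ for its cost.

A loop has *at most $m$ irregular gaps* if all but $m$ of its gaps have the same length. The *imbalance* of station $i$ is $b_i=\sum_j(f_{ji}-f_{ij})$. A station with $b_i\ne0$ is a *terminal*, and $k$ denotes the number of terminals. Since the imbalances sum to zero, $k\neq1$.

In manufacturing, terminals are places where jobs enter, leave or are scrapped. A plant without scrap has $k=0$ if it has one combined input/output station, and $k=2$ if receiving and shipping are separate. A second shipping dock gives $k=3$. Two irregular gaps arise when a loop connects two rows of equally spaced sites.

An algorithm has *ratio* $\alpha$ if it always returns a layout of cost at most $\alpha Z^*$. An *$\alpha$-bound* is a number $LB$ with $LB\le Z^*\le\alpha\,LB$. Dividing the cost of such a layout by $\alpha$ gives an $\alpha$-bound. Our positive results produce layouts and our negative results exclude bounds, so Table I applies to both.

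**Table I.** Factors attainable in polynomial time. The last three rows allow arbitrary spacing, and their negative entries need only two irregular gaps.

| Instances | Attainable | Excluded under ETH |
|---|---|---|
| At most one irregular gap, or $k\le2$ | $O(\log n\log\log n)$ (Theorems 1, 2) | |
| $k\le k_0$, for fixed $k_0\ge3$ | $O(\sqrt n\log n)$ (Theorem 6) | $n^{1/(\log\log n)^c}$ (Theorem 3) |
| $k=O(\log n)$ | $O(n\log n)$ (Theorem 5) | $n^{1/(\log\log n)^c}$ (Theorem 3) |
| $k\le\kappa(n)$, where $\kappa(n)/\log n\to\infty$ | | $2^{n^d}$ for every $d$ (Theorem 4) |

The net flow bound itself has no such guarantee, even in the first row. Take five stations with $f_{12}=2$, $f_{23}=f_{31}=1$ and no other flow, and gaps $1,1,1,1,G$. The net flow bound charges each unit of flow for one short gap and equals 4, whereas $Z^*=G+5$.

## 2. LITERATURE REVIEW

Theorems 5 and 6 of Bozer and Rim (1989) assert that a polynomial-size linear program solves the CLP under equal spacing or conserved flow. This cannot hold unless P = NP, because both cases are NP-hard (Liberatore 2004; Perrot and Pham 2015, together with (1) below). We do not use those theorems. Their division into classes is nevertheless meaningful for approximation. We use the following polynomial-time algorithms, all of which allow weights.

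* **(A1)** The CLP with equal spacing has ratio $O(\log n\log\log n)$ (Naor and Schwartz 2010).
* **(A2)** A minimum-weight *feedback arc set*, whose deletion makes a digraph acyclic, can be approximated within $O(\log n\log\log n)$ (Seymour 1995; Even et al. 1998).
* **(A3)** A minimum-weight *bisection* of an undirected graph into equal halves can be approximated within $O(\log n)$ (Räcke 2008).

ETH states that, for some $\varepsilon>0$, 3-SAT with $p$ variables cannot be solved in time $O(2^{\varepsilon p})$. We use two of its consequences for a graph with $p$ vertices and an integer $q$.

* **(H1)** For some $\varepsilon>0$, the existence of a $q$-clique cannot be decided in time $O(2^{\varepsilon p})$ (Impagliazzo, Paturi and Zane 2001).
* **(H2)** For some $c_0>0$ and $\eta=p^{-1/(\log\log p)^{c_0}}$, no polynomial-time algorithm distinguishes graphs with a $q$-clique from graphs in which every $q$ vertices span at most $\eta\binom q2$ edges (Manurangsi 2017).

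The closest earlier negative result is that of Queyranne (1986), who showed that the QAP has no constant ratio even for sites on a line, unless P = NP. Its flows are symmetric, and such flows make all layouts on a one-way loop equally good. Feige and Yahalom (2003) proved that balanced one-way cuts are hard to find. Like classical scheduling reductions (Lenstra and Rinnooy Kan 1978), ours represent the edges of a graph by elements ordered relative to their endpoints.

Hayrapetyan et al. (2005) studied cuts with one side of bounded size, using parametric cuts and a connection with dense subgraphs. Our Lemma 5 follows their method and the square-root approximation of Chlamtáč et al. (2018) for minimum unions.

The decomposition in Lemma 4 adapts the one that Baptiste (1999) used for jobs with known time windows. Here the windows depend on the unknown order of the terminals, and the new step is to avoid enumerating the $k!$ orders. We know of no earlier approximation guarantees or thresholds for the fourth class in terms of its terminals or irregular gaps.

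## 3. THE NON-EQUI-DISTANCE, NON-CONSERVED-FLOW PROBLEM

We *open* the loop at a gap by numbering the sites so that this gap leads from site $n$ to site 1. The *flow digraph* has an arc $(i,j)$ of weight $f_{ij}$ whenever $f_{ij}>0$. An arc is *backward* if $j$ precedes $i$ in the opened layout. Let $B(\sigma)$ be the total weight of the backward arcs, and put $B^*=B(\sigma^*)$. The *load* $\ell_u$ is the total flow that crosses gap $u$. The load between two neighboring stations depends only on the cyclic order of the stations.

**Lemma 1.** For every layout and every opening,

$$Z(\sigma)=\sum_u g_u\ell_u=C\,B(\sigma)+\sum_i b_i\,r_{1,\sigma(i)}.\tag{1}$$

If the loop is opened at a gap of least load, then $C\,B(\sigma)\le Z(\sigma)$.

*Proof.* The first equality counts travel gap by gap. The distance from $i$ to $j$ is $r_{1,\sigma(j)}-r_{1,\sigma(i)}$, plus $C$ if $(i,j)$ is backward. This gives the second equality. Finally, $B(\sigma)$ is the load of the opened gap. ■

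We call the last sum in (1) the *terminal cost*. To *guess* a quantity means to try all of polynomially many candidates and keep the best result. An auxiliary arc or edge is *heavy* if its weight exceeds the total flow times the ratio of every algorithm that we call. Such an algorithm selects nothing heavy when a solution of weight at most the total flow exists.

### 3.1. The CLP with One Irregular Gap or Two Terminals

**Theorem 1.** The CLP with at most one irregular gap and arbitrary flows has a polynomial-time algorithm with ratio $O(\log n\log\log n)$.

*Proof.* See Appendix.

**Theorem 2.** The CLP with at most two terminals and arbitrary spacing has a polynomial-time algorithm with ratio $O(\log n\log\log n)$.

*Proof.* If $k=0$, then $Z=CB$ by (1), and (A2) applies. Otherwise let $s,t$ be the terminals, with $b_t=-b_s>0$. Guess their sites in $\sigma^*$. Open the loop so that $s$ is at site 1 and $t$ is at some site $K$. The terminal cost is then nonnegative, so $CB^*\le Z^*$. It suffices to find a layout with the same terminal sites and backward weight $O(\log n\log\log n)B^*$.

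For any set of stations containing both $s$ and $t$, the entering flow equals the leaving flow. Let $U^*$ be the first $K$ stations of $\sigma^*$. All flow entering $U^*$ is backward, so its entering and leaving flows are each at most $B^*$. It follows that the flow out of $t$ is at most $2B^*$, since each such arc is backward or leaves $U^*$. The flow into $s$ is at most $B^*$.

Form an undirected graph on the stations with weights $f_{ij}+f_{ji}$. Join $s$, $t$ and $2n-K$ new vertices by a heavy path. Join $n+K$ further new vertices by a second heavy path. There are now $4n$ vertices, so a bisection that cuts no heavy edge separates the two paths. Such bisections correspond exactly to sets of $K$ stations containing $s$ and $t$. Hence (A3) finds such a set $U$ with entering flow $O(\log n)B^*$.

By (A2), find an order $\pi$ of all stations with backward weight $O(\log n\log\log n)B^*$. Lay out $s$, then $U\setminus\{s,t\}$ in the order $\pi$, then $t$, and then the remaining stations in the order $\pi$. Every backward arc enters $s$, leaves $t$, enters $U$, or is backward in $\pi$. Adding the four bounds completes the proof. ■

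### 3.2. The CLP with Two Irregular Gaps and Three Terminals

The last proof replaced a directed cut by an undirected one. A third terminal prevents this, because flow can leave a set without returning.

Define the *acyclic cut problem* (ACP) as follows. We are given an acyclic digraph on $N$ vertices with positive integer arc weights, a root $t$, and an integer $K$ with $1\le K\le N$. We must delete arcs of least total weight $w^*$ so that at most $K$ vertices, including $t$, can reach $t$.

**Lemma 2.** From an ACP instance one can construct, in polynomial time, an integer $G$ and a CLP with $n=N+2$ stations, at most three terminals and at most two irregular gaps, such that

$$Gw^*\le Z^*\le G(w^*+1).\tag{2}$$

Any layout of cost $Z$ yields, in polynomial time, an ACP solution of weight at most $Z/G$.

*Proof.* Let $W\ge1$ be the total arc weight, and put

$$L=2nW,\qquad \Phi=4WL,\qquad G=2n\Phi.$$

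Then $\Phi L=WG$. The gap after site $K+1$ has length $L$, the gap after site $n$ has length $G$, and all other gaps have length 1.

The stations are the vertices and two new stations $s$ and $z$. Each arc carries a flow equal to its weight. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the weights entering and leaving a vertex $v$. Add flows $W+\mathrm{out}(v)$ from $s$ to $v$ and $W+\mathrm{in}(v)$ from $v$ to $z$. Every vertex is now balanced, and these *ordinary* flows total $(2N+3)W\le L$. Finally, send $\Phi$ extra units from $s$ to $t$. Only $s,t,z$ are terminals.

Take an optimal ACP solution, and let $U$ be the set of vertices that still reach $t$. Lay out $s$, then $U$, then the other vertices, and then $z$. Use a topological order of the original digraph within each of the two groups. The only backward arcs are original arcs entering $U$, and all of these were deleted. Thus the last gap contributes at most $Gw^*$. On the other gaps, the ordinary flows cost at most $L(n+L)\le2L^2=n\Phi$. Since $t$ is among the first $K+1$ stations, the extra flow costs at most $n\Phi$. This proves the upper bound in (2).

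Now take any layout, of cost $Z$. If $Z\ge WG$, delete all arcs. Otherwise no flow of size at least $W$ is backward, so $s$ is at site 1. The extra flow cannot cross the gap of length $L$, so $t$ is among the first $K+1$ stations. Delete the original arcs that are backward. They weigh at most $Z/G$, and afterwards only vertices at sites $2,\dots,K+1$ can reach $t$. This proves the last assertion and the lower bound in (2). ■

**Theorem 3.** Assume ETH. There is a constant $c$ such that no polynomial-time algorithm computes an $n^{1/(\log\log n)^c}$-bound for the CLP with at most three terminals and at most two irregular gaps. This holds even when all flows and gap lengths are bounded by a polynomial in $n$.

*Proof.* Take an instance of (H2) with $p$ vertices and $m$ edges, and put $h=\binom q2$. We may assume $q\ge2$ and $m\ge h$.

Create a root $t$. For each vertex, create a node with an arc of weight 1 to $t$. For each edge, create $p+1$ nodes, each with arcs of weight $p+1$ to the nodes of its two endpoints. Let $N$ be the number of nodes, including $t$, and put $K=N-(p+1)h$.

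If there is a $q$-clique, deleting its $q$ unit arcs is feasible, so $w^*\le q$.

Suppose instead that every $q$ vertices span at most $\eta h$ edges. Deleting all $p$ unit arcs is feasible, so an optimal solution deletes only unit arcs. Let $X$ be the corresponding vertex set, and let it span $e(X)$ edges. Feasibility gives

$$|X|+(p+1)e(X)\ge(p+1)h.$$

Hence $e(X)\ge h$, and so $|X|\ge q$. Averaging over the $q$-subsets of $X$ gives $e(X)\le\eta\binom{|X|}2$. Therefore $w^*=|X|\ge q/\sqrt{2\eta}$.

By Lemma 2, the two cases give $Z^*<2Gq$ and $Z^*\ge Gq/\sqrt{2\eta}$, respectively. An $(8\eta)^{-1/2}$-bound distinguishes them. For large $p$ we have $p\le n\le p^3$, so this factor exceeds $n^{1/(\log\log n)^{c_0+1}}$. All numbers in the construction are polynomial in $n$. ■

### 3.3. The CLP with Two Irregular Gaps and Many Terminals

A large flow along a path holds its stations together and creates only two terminals. We use one such path for each vertex of a graph.

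**Theorem 4.** Let $R(n)$ be a positive integer computable in time polynomial in $n$, such as $2^{n^d}$. Consider the computation of an $R(n)$-bound for the CLP with at most two irregular gaps.

(a) It is NP-hard.

(b) Under ETH, it cannot be done in $2^{o(k)}$ times polynomial time.

(c) Under ETH, if $\kappa(n)/\log n\to\infty$, it cannot be done in polynomial time on the instances with $k\le\kappa(n)$.

*Proof.* Take a graph with $p$ vertices, $m$ edges and no isolated vertex. Let $2\le q\le p$ and $h=\binom q2\le m$. Choose any integer $M>h$, and put

$$n=pM+m+1,\qquad K=qM+h,\qquad y=10nR(n).$$

The gap after site $K$ has length $y$, the gap after site $n$ has length $y^2$, and all other gaps have length 1.

For each vertex, create a *block*: a directed path of $M$ stations with flow $y$ on each arc. For each edge, create a station that receives one unit from the last station of each endpoint's block and sends two units to a common station $z$. Only $z$ and the ends of the blocks can be terminals, so $k\le2p+1$.

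Suppose there is a $q$-clique. Fill the first $K$ sites with its blocks, followed by its edge stations. Then place the other blocks, the other edge stations, and $z$. No arc is backward, and every arc of a block has length 1. The remaining flows total $4m$. Hence

$$Z^*\le ny+4m(n+y)\le9ny.$$

Conversely, suppose that a layout costs less than $y^2$. Then no arc is backward, so $z$ is last. Also, no block crosses the gap of length $y$. The first $K$ sites therefore hold the whole blocks of some vertex set $X$, together with some edge stations whose endpoints lie in $X$. Since $M>h$, we have $|X|\le q$. The number of these edge stations is $K-|X|M\ge h$, so $X$ is a $q$-clique.

Since $y^2>9nyR(n)$, an $R(n)$-bound decides whether a $q$-clique exists. Taking $M=h+1$ proves (a), and with (H1) it proves (b).

For (c), fix $\varepsilon>0$ and take $M=h+2^{\lceil\varepsilon p\rceil}$. Then $\log_2n\ge\varepsilon p$, so $\kappa(n)\ge2p+1$ for all large $p$. A polynomial-time algorithm would decide the clique problem in time $2^{O(\varepsilon p)}$, where the constant in the exponent does not depend on $\varepsilon$. For small $\varepsilon$ this contradicts (H1). ■

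### 3.4. The CLP with Few Terminals and Arbitrary Spacing

We will now show that parts (b) and (c) of Theorem 4 are sharp. The plan is to delete a set of arcs of small weight and optimize exactly over the layouts in which all other arcs point forward.

Add two dummy terminals at sites $0$ and $n+1$, with no flow and no cost. A *precedence digraph* $H$ is an acyclic digraph on the stations and dummies. It is required to have arcs from the first dummy to every station, and from every station to the second dummy. A layout is *compatible* with $H$ if $i$ precedes $j$ whenever $H$ has a path from $i$ to $j\ne i$ and at least one of $i,j$ is a terminal.

For a non-terminal $v$, let $P(v)$ be the set of terminals that reach $v$, and let $Q(v)$ be the set of terminals that $v$ reaches. Number the non-terminals $1,2,\dots$ in a topological order of $H$. If the terminals occur in the order $t_0,t_1,\dots,t_{k+1}$, define

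$$\rho(v)=\max\{a:t_a\in P(v)\},\qquad \delta(v)=\min\{a:t_a\in Q(v)\}.$$

Compatibility requires $v$ to lie between $t_{\rho(v)}$ and $t_{\delta(v)}$. The *key* of $v$ is the pair $(\delta(v),v)$, and keys are compared lexicographically.

**Lemma 3.** Without moving any terminal, a compatible layout can be changed into a topological order of $H$ with the following property:

$(*)$ If a non-terminal $u$ precedes a non-terminal $v$ of smaller key, then $u$ precedes $t_{\rho(v)}$.

*Proof.* If $u,v$ violate $(*)$, interchange them. Then $v$ still follows $t_{\rho(v)}$, and $u$ still precedes $t_{\delta(u)}$ because $\delta(v)\le\delta(u)$. Thus compatibility is preserved. The number of inversions of keys decreases, so the process ends with $(*)$ satisfied.

Arcs that meet a terminal point forward by compatibility. For an arc $(v,u)$ between non-terminals, we have $\rho(v)\le\rho(u)$, and $v$ has the smaller key. If $u$ preceded $v$, then $(*)$ would put $u$ before $t_{\rho(v)}$ and hence before $t_{\rho(u)}$. This is impossible. ■

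The next lemma is the main step of the algorithm.

**Lemma 4.** Given a precedence digraph $H$ and a cost for each terminal at each site, a topological order of least total cost can be found in $2^{O(k)}$ times polynomial time.

*Proof.* For sets $X,Y,D$ of terminals, a terminal $t$, and $0\le i\le n$, form the set consisting of $X$ and all non-terminals $v$ such that

$$P(v)\cap X\ne\emptyset,\quad P(v)\cap Y=\emptyset,\quad\text{and}\quad
\big[\,Q(v)\cap D\ne\emptyset\ \text{ or }\ (t\in Q(v)\text{ and }v\le i)\,\big].\tag{3}$$

Let $\mathcal F$ contain all nonempty sets of this form and all singletons. It has $O(8^k(k+2)n)$ members, and its definition does not refer to an order of the terminals.

For $U\in\mathcal F$, define a value $F(U,x)$ for placing $U$ on consecutive sites starting at $x$. For a singleton, it is the given cost, or zero for a non-terminal. Otherwise,

$$F(U,x)=\min\big\{F(U_1,x)+F(U_2,x+|U_1|)\big\}.\tag{4}$$

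The minimum is over partitions of $U$ into $U_1,U_2\in\mathcal F$ with no arc from $U_2$ to $U_1$. It is infinite if there is no such partition. All values can be computed in the stated time. Each finite value is the cost of a topological order of $U$, which can be recovered from (4).

It remains to show that (4) reaches the optimum. By Lemma 3, some optimal topological order $\tau$ satisfies $(*)$. Define $t_a$, $\rho$, $\delta$ and the keys from $\tau$. For $a\le b$ and $\theta=(d,i)$, put

$$U(a,b,\theta)=\{t_a,\dots,t_b\}\cup\{v:\ a\le\rho(v)\le b,\ (\delta(v),v)\le\theta\}.$$

This set belongs to $\mathcal F$. Indeed, in (3) take

$$X=\{t_a,\dots,t_b\},\quad Y=\{t_{b+1},\dots,t_{k+1}\},\quad D=\{t_0,\dots,t_{d-1}\},\quad t=t_d.$$

We claim that if $U=U(a,b,\theta)$ occupies consecutive sites of $\tau$ starting at $x$, then $F(U,x)$ is at most its cost in $\tau$. By induction on $|U|$, it suffices to split any such $U$ with $|U|\ge2$ into an initial and a final part, each of the same form or a singleton.

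If $U$ contains only terminals, split it into $\{t_a\}$ and $U(a+1,b,\theta)$.

Otherwise let $u$ be its non-terminal of largest key, and let $t_c$ be the last terminal before $u$. We have $c\ge\rho(u)\ge a$, and $c\le b$ because $U$ occupies consecutive sites. The non-terminals of $U$ up to and including $u$ have $\rho\le c$. Those after $u$ have $\rho>c$, by $(*)$. There are two cases.

1) If $c<b$, cut just after $u$. The parts are $U(a,c,\theta)$ and $U(c+1,b,\theta)$.

2) If $c=b$, then $u$ is last in $U$. The parts are $U(a,b,(\delta(u),u-1))$ and $\{u\}$.

This proves the claim. The set of all stations and dummies is $U(0,k+1,(k+1,n))$, so the lemma follows. ■

**Corollary 1.** Open the loop at a gap of least load in $\sigma^*$. Suppose that a precedence digraph $H$ contains all arcs of the flow digraph except a set of weight at most $\alpha B^*$. Suppose also that some layout compatible with $H$ places the terminals as $\sigma^*$ does. Then Lemma 4 finds a layout of cost at most $(1+\alpha)Z^*$.

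*Proof.* Give terminal $t$ the cost $b_tr_{1u}$ at site $u$. By Lemma 3, the order found has terminal cost at most that of $\sigma^*$. Its backward weight is at most $\alpha B^*$. By Lemma 1, its cost is at most $Z^*+\alpha CB^*\le(1+\alpha)Z^*$. ■

**Theorem 5.** The CLP with $k\ge2$ terminals and arbitrary spacing has an algorithm with ratio $O(kn)$ that runs in $2^{O(k)}$ times polynomial time. In particular, for $k=O(\log n)$, the ratio $O(n\log n)$ is attainable in polynomial time.

*Proof.* Guess the opening required by Corollary 1. Guess a number $\beta$, zero or a power of two, with $B^*\le\beta\le2B^*$. For each ordered pair $(i,j)$ of distinct stations that includes a terminal, compute a minimum cut from $i$ to $j$ in the flow digraph. Delete all these cuts that have weight at most $\beta$. Also delete the feedback arc set given by (A2). The total deleted weight is at most

$$2kn\beta+O(\log n\log\log n)B^*=O(kn)B^*.$$

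Add the dummies and their arcs to obtain $H$.

Consider one of these pairs $(i,j)$ for which $j$ precedes $i$ in $\sigma^*$. Every path from $i$ to $j$ contains a backward arc, so the minimum cut has weight at most $B^*$ and was deleted. Thus $\sigma^*$ is compatible with $H$, and Corollary 1 applies. ■

Lastly, we will show that three terminals already have the full difficulty of any fixed number, up to logarithmic factors.

**Lemma 5.** The ACP has a polynomial-time algorithm with ratio $O(\sqrt N)$.

*Proof.* See Appendix.

**Theorem 6.** Fix $k$, and consider the CLP with at most $k$ terminals and arbitrary spacing.

(a) It has a polynomial-time algorithm with ratio $O(\sqrt n\log n)$.

(b) Suppose that the CLP with at most three terminals and at most two irregular gaps has a polynomial-time algorithm with nondecreasing ratio $\alpha(n)$. Then the present problem has one with ratio $O\big((\alpha(n+4)+\log\log n)\log n\big)$.

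*Proof.* Let $\lambda=O(\sqrt n)$ be the ratio of a polynomial-time ACP algorithm on at most $n+2$ vertices. We will obtain the ratio $O((\lambda+\log\log n)\log n)$. Part (a) then follows from Lemma 5. For (b), the case $w^*=0$ is recognized directly, and otherwise Lemma 2 gives the ACP ratio $2\alpha(n+4)$. We use the better of the two ACP solutions.

Guess the opening required by Corollary 1. Guess also the order of the terminals in $\sigma^*$ and their sites $0=x_0<x_1<\dots<x_{k+1}=n+1$, where we may take $k$ to be the exact number of terminals. Add to the flow digraph the arcs of the dummies and the arcs $(t_a,t_{a+1})$, all heavy. They point forward in $\sigma^*$. Delete the feedback arc set given by (A2), and call the result $H$.

For $a<b$, let $Y_{ab}$ be the set of vertices on paths from $t_a$ to $t_b$ in $H$, including the ends. We will delete further arcs until

$$|Y_{ab}|\le x_b-x_a+1\qquad\text{for all }a<b.\tag{5}$$

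Suppose that the left side exceeds the right side by $e>0$. In $\sigma^*$, at least $\lceil e/2\rceil$ members of $Y_{ab}$ lie after $t_b$, or at least that many lie before $t_a$. Put $K=|Y_{ab}|-\lceil e/2\rceil$.

In the first case, the ACP on $H[Y_{ab}]$ with root $t_b$ has a solution of weight at most $B^*$, namely the arcs that are backward in $\sigma^*$. In the second case, the same holds for the reversed digraph with root $t_a$. Run the ACP algorithm on both instances and delete the cheaper solution. It weighs at most $\lambda B^*$, contains no heavy arc, and reduces the excess to at most $\lfloor e/2\rfloor$.

Deletions never enlarge any set $Y_{ab}$. Hence (5) is reached after deleting additional weight $O(k^2\lambda\log n)B^*$.

Place the terminals at their guessed sites. Each non-terminal $v$ needs a free site between $x_{\rho(v)}$ and $x_{\delta(v)}$, where $\rho(v)<\delta(v)$ by acyclicity. The non-terminals with $a\le\rho(v)$ and $\delta(v)\le b$ all belong to $Y_{ab}$, as do $t_a,\dots,t_b$. By (5), their number is at most the number of free sites between $x_a$ and $x_b$.

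For any set of non-terminals, the union of the index intervals $[\rho(v),\delta(v))$ splits into disjoint maximal intervals. Applying the last inequality to each of them verifies Hall's condition. Thus all non-terminals can be given suitable distinct sites. The resulting layout is compatible with $H$, since acyclicity and the heavy arcs exclude a path from a later terminal to an earlier one. Corollary 1 completes the proof. ■

## 4. CONCLUSIONS

We showed that the guarantee known for equal spacing and for conserved flow extends to one irregular gap and to two unbalanced stations. Under ETH it extends no further, since two irregular gaps and three unbalanced stations force an almost polynomial loss. Polynomial factors remain attainable with $O(\log n)$ unbalanced stations. Under ETH, even exponential factors are unattainable once their number may grow faster than $\log n$. These limits apply to every polynomial-time replacement for the net flow bound. They concern the worst case, and do not conflict with good performance on randomly generated problems.

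The best factor for three terminals remains open between $n^{1/(\log\log n)^c}$ and roughly $\sqrt n$. By Theorem 6, an improved algorithm for that case would carry over, up to logarithmic factors, to every fixed number of terminals.

## Appendix

**Proof of Theorem 1.** Scale the lengths so that $n-1$ gaps have length 1 and the remaining gap has length $g$. Open the loop at that gap. We may assume that $n$ is large and that some flow is positive.

1) Suppose $g<1$. Guess the stations $u,v$ at the two ends of the short gap in $\sigma^*$. This fixes the cost of the flows between them. Merge them into one station, discard those flows, and apply (A1) to $n-1$ equally spaced sites. Restoring the short gap adds at most $g$ to every other distance, and each such distance is at least 1. The ratio is therefore at most doubled.

2) Suppose $1\le g\le n^4$. At the loss of a factor 2, round $g$ up to an integer. Add $g-1$ stations without flow and apply (A1) to $n+g-1$ equally spaced sites. The optimum of this instance is at most that of the rounded instance, since the new stations can fill the long gap.

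Remove the new stations from the layout found. The remaining gaps have lengths at least 1 and total $n-1+g$. By (1), the cost is at least

$$\sum_u\ell_u+(g-1)\min_u\ell_u.$$

This is the cost of the same cyclic order with the long gap at a place of least load. We return that layout.

3) Suppose $g>n^4$. Guess a power of two $\bar Z$ with $Z^*\le\bar Z\le2Z^*$. Shorten the long gap to $n^4$, and replace the flows by

$$f'_{ij}=f_{ij}+\min\{f_{ij}\,g/n^4,\ \bar Z/n^3\}.$$

Consider $\sigma^*$ in the new instance. The original flows cost at most $Z^*$. The added flows cost at most $\bar Z$ on the unit gaps, and at most $gB^*\le Z^*$ on the long gap. The new optimum is thus at most $3\bar Z$.

Case 2 finds a layout whose new cost is $O(\log n\log\log n)\bar Z<n\bar Z$. A backward arc with added flow $\bar Z/n^3$ would alone cost at least $n\bar Z$. Hence every backward arc satisfies $n^4f'_{ij}\ge gf_{ij}$. Since also $f'\ge f$, the original cost of this layout is at most its new cost. ■

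**Proof of Lemma 5.** The case $w^*=0$ is recognized directly. Otherwise guess a power of two $\beta$ with $w^*\le\beta\le2w^*$, and put $\mu=\beta/\lceil\sqrt N\rceil$. Let $w(Y)$ be the weight of the arcs leaving a set $Y$.

Find a set $Y$ with $t\notin Y$ that minimizes $w(Y)-\mu|Y|$. This is a minimum cut problem, obtained by joining a new source to every vertex other than $t$ with capacity $\mu$. Comparison with the empty set gives $w(Y)\le\mu N\le2\sqrt N\,w^*$. Delete the arcs leaving $Y$.

Let $Y^*$ be the set of vertices that cannot reach $t$ in an optimal solution. Then $|Y^*|\ge N-K$ and $w(Y^*)\le w^*$. Since $w(Y\cup Y^*)\le w(Y)+w^*$, the choice of $Y$ gives

$$|Y^*\setminus Y|\le w^*/\mu\le\lceil\sqrt N\rceil.$$

The shortfall $\max\{0,N-K-|Y|\}$ is at most $|Y^*\setminus Y|$. Choose that many vertices outside $Y\cup\{t\}$ with the cheapest minimum cuts to $t$, and delete those cuts. Each weighs at most $w^*$, because every member of $Y^*\setminus Y$ has such a cut. The resulting solution is feasible and weighs $O(\sqrt N)\,w^*$. ■
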